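\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\bM{\mathbf{M}}
\def\bJ{\mathbf{J}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cH{\mathcal{H}}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\Tr{\operatorname{Tr}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\tanc{\operatorname{tanc}}
\def\Ups{\Upsilon}

\begin{document}
\begin{frontmatter}

\title{A short derivation of state-space formulas for quadratic-exponential functional rates of linear quantum stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the growth rate of the quadratic-exponential functional for a stable open quantum harmonic oscillator with vacuum inputs and a nonsingular noise commutation matrix. The risk sensitivity parameter lies in the range where the known frequency-domain formula for the rate applies. Vladimirov and Petersen factorised the associated spectral density through an infinite cascade built from Lyapunov equations, whose solutions are assumed to be nonsingular, and expressed the rate as a limit of traces of Riccati solutions. We give short proofs of both results under the same assumptions, with a factorial error bound. The factorisation holds because its terms form a geometric progression, and the Riccati formula follows by comparing two characteristic polynomials. Their theorem linking the rate to exponential moments of a stationary Gaussian process is false as stated: for a one-mode cavity, these moments can be infinite within the permitted range. We prove that link on the whole range with periodic boundary conditions, and for the stationary process under two additional integrability conditions.
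\end{abstract}

\end{frontmatter}

\section*{Abbreviations}

\begin{tabular}{ll}
ALE & algebraic Lyapunov equation\\
ARE & algebraic Riccati equation\\
OQHO & open quantum harmonic oscillator\\
QEF & quadratic-exponential functional
\end{tabular}

\section{Introduction}

Open quantum harmonic oscillators (OQHOs) are the linear systems of quantum stochastic calculus \cite{HP,NY}. One measure of their performance is the quadratic-exponential functional (QEF) \cite{VPJ0}, a quantum version of the classical risk-sensitive cost \cite{J}. The classical cost has a growth rate equal to an entropy integral of a rational function, which one algebraic Riccati equation (ARE) evaluates \cite{MG}. The quantum rate is also an integral over frequency \cite{VPJ1,VPJ2}, but its integrand contains transcendental functions of a transfer matrix.

Vladimirov and Petersen \cite{VP} brought this integral into state space.\footnote{All statements and theorem numbers quoted from \cite{VP} refer to the arXiv version of January 2022.} They solve a sequence of algebraic Lyapunov equations (ALEs), assume the solutions to be nonsingular, and build from them an infinite cascade of linear systems. Their result has three parts.
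\begin{itemize}
\item[(I)] The cascade factorises a spectral density that determines the QEF rate (their Theorems 1, 2).
\item[(II)] The QEF rate is half the exponential moment rate of a quadratic form in the stationary Gaussian output of the cascade (their Theorem 3).
\item[(III)] The QEF rate is a limit of traces of ARE solutions for the truncated cascades (deduced from their Theorems 3, 4).
\end{itemize}
Part (I) is obtained there by a nested induction that moves factors through a product one at a time. The later work \cite{VP2} uses the same induction, and \cite{VP3} applies the cascade to control. Parts (II), (III) rely on Toeplitz asymptotics, uniform integrability, a partial differential equation and the long-time limit of a Riccati differential equation.

The present paper proves (I) and (III) under the original assumptions and for the same matrices. For (I), we show that the terms of the factorisation obey $\Pi_{k+1}=\Pi_k\Pi_{k-1}^{-1}\Pi_k$, so that two initial terms determine them all. For (III), we apply the classical spectral factor computation of entropy integrals (see \cite{MG}) directly to a truncated series, with no use of probability. Beyond standard linear algebra and calculus, these two proofs use only the frequency-domain formula, which is also the starting point of \cite{VP}, and the usual existence theorem for AREs. The spectral density, the ALE recursion and the one-step identity (\ref{swap}) are due to \cite{VP}, but no result of that paper is assumed.

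Part (II) cannot be proved as stated, because it has a counterexample. The quadratic form is indefinite, and the ends of the time interval can make its exponential moment infinite. This effect is known for Gaussian quadratic forms in discrete time \cite{BGR,BBB,ZS}. With periodic boundary conditions, (II) holds under the original assumptions and reduces to a Riemann sum. The stationary version then follows by the familiar comparison of Toeplitz and circulant operators \cite{G}, provided that the series defining the form converges absolutely in mean and its exponential moments are finite with a margin.

The sections are arranged as follows. Section~\ref{sec:sys} fixes the model and quotes the frequency-domain formula. Section~\ref{sec:Delta} rewrites and truncates it. Sections~\ref{sec:fac}, \ref{sec:class} and \ref{sec:ARE} treat (I), (II) and (III), with Section~\ref{sec:ARE} independent of Section~\ref{sec:class}. Section~\ref{sec:exp} gives the counterexample, and Section~\ref{sec:conc} concludes.

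\section{Open quantum harmonic oscillators and their QEF rate}
\label{sec:sys}

An OQHO has a vector $X$ of $n$ self-adjoint variables, with $n$ even, satisfying
$$
  [X,X^\rT]=2i\Theta,
  \qquad
  \rd X=AX\rd t+B\rd W .
$$
The matrix $\Theta$ is real, antisymmetric and nonsingular. The quantum Wiener process $W$ has an even dimension $m$ and the Ito matrix $I+iJ$, where $J:=\bJ\otimes I_{m/2}$ and $\bJ:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. The coefficients are $A=2\Theta(R+M^\rT JM)$ and $B=2\Theta M^\rT$ for real matrices $R=R^\rT$ and $M$. Hence
\begin{equation}
\label{PR}
  A\Theta+\Theta A^\rT+\mho=0,
  \qquad
  \mho:=BJB^\rT=-\mho^\rT .
\end{equation}
Throughout, $A$ is Hurwitz, $\det\mho\ne0$, the input fields are in the vacuum state, and the OQHO is in its invariant Gaussian state, with expectation $\mathbf{E}$.

Transfer functions are evaluated at $s=i\lambda$, $\lambda\in\mR$, unless another argument is shown, and $(\cdot)^*$ is the conjugate transpose. Put
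$$
  E(s):=(sI-A)^{-1},
  \qquad
  \Phi:=EBB^\rT E^*,
  \qquad
  \Psi:=E\mho E^*,
$$
and $\tanc u:=(\tan u)/u$. We use the following result of \cite[Theorem 1]{VPJ1}; see also \cite{VPJ2}. If $\theta>0$ satisfies
\begin{equation}
\label{spec}
  \theta\sup_{\lambda\in\mR}\lambda_{\max}\big(\Phi\tanc(\theta\Psi)\big)<1,
\end{equation}
then the QEF rate exists and equals
\begin{equation}
\label{Ups}
  \Ups:=\lim_{T\to\infty}\frac1T\ln\mathbf{E}\,\re^{\frac\theta2\int_0^TX^\rT X\rd t}
  =-\frac1{4\pi}\int_\mR\ln\det D\,\rd\lambda,
\end{equation}
where $D:=\cos(\theta\Psi)-\Phi\Psi^{-1}\sin(\theta\Psi)$. The parameter $\theta>0$ is fixed below and omitted from the notation.

\section{Spectral density form of the rate and its truncation}
\label{sec:Delta}

Let $S$ be the positive semi-definite square root of $B(I-iJ)B^\rT=BB^\rT-i\mho$, and let
$$
  \phi(u):=\frac{\re^u-1}{u}=\sum_{k\ge0}\phi_ku^k,
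  \qquad
  \phi_k:=\frac1{(k+1)!}.
$$
For $N=0,1,\ldots,\infty$, consider the Hermitian matrices
\begin{equation}
\label{Delta}
  \Delta_N(\lambda):=\sum_{k=0}^N\phi_k\,SE^*(2i\theta\Psi)^kES .
\end{equation}
With $\ell:=2\theta\sup_\lambda\|\Psi\|$, the $k$th term has norm at most
\begin{equation}
\label{term}
  c\,\phi_k\ell^k/(1+\lambda^2),
\end{equation}
where $c$ does not depend on $k$ or $\lambda$. Call $N$ \emph{admissible} if $\theta\Delta_N(\lambda)\prec I$ for all $\lambda$. By continuity and (\ref{term}), this inequality then holds with a uniform margin, and we can define
$$
  \Ups_N:=-\frac1{4\pi}\int_\mR\ln\det(I-\theta\Delta_N)\,\rd\lambda .
$$
We will use the following bound twice. If $K,K'\preccurlyeq(1-\delta)I$ are Hermitian matrices or self-adjoint trace class operators, with $\delta>0$, then differentiation along the segment joining them gives
\begin{equation}
\label{Lip}
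  |\ln\det(I-K)-\ln\det(I-K')|\le\|K-K'\|_1/\delta,
\end{equation}
where $\|\cdot\|_1$ is the trace norm.

\begin{lem}
\label{lem}
Under the condition (\ref{spec}), $N=\infty$ and all sufficiently large finite $N$ are admissible, and
$$
  \Ups=\Ups_\infty=\Ups_N+O\big(\ell^{N+1}/(N+2)!\big),
  \qquad N\to\infty .
$$
\end{lem}

\begin{proof}
The matrix $L:=i\Psi$ is Hermitian and nonsingular. Its functions
$$
  V:=\theta\phi(2\theta L)=\re^{\theta L}L^{-1}\sinh(\theta L),
  \qquad
  Z:=L\coth(\theta L)=(\theta\tanc(\theta\Psi))^{-1}
$$
are positive definite and satisfy $V^{-1}=Z-L$. Since $\Phi-L=ES^2E^*$, we have
$$
  Z-\Phi=V^{-1}-ES^2E^*,
  \qquad
  D=(Z-\Phi)V\re^{-\theta L}.
$$
By (\ref{spec}), $Z\succ\Phi$. The first equality therefore gives $\theta\Delta_\infty=SE^*VES\prec I$, and the two together give
$$
  \ln\det D=\ln\det(I-\theta\Delta_\infty)-\theta\Tr L .
$$
The function $\Tr L$ is integrable, and it is odd because $L(-\lambda)=-L(\lambda)^\rT$. Thus $\Ups=\Ups_\infty$. Finally, (\ref{term}) yields
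$$
  \|\Delta_\infty-\Delta_N\|\le\frac{c\,\re^\ell\ell^{N+1}}{(N+2)!\,(1+\lambda^2)} .
$$
All large $N$ are therefore admissible with a common margin, and (\ref{Lip}) gives the error bound.
\end{proof}

\section{Cascade factorisation as a geometric progression}
\label{sec:fac}

The recursion of \cite{VP} starts from $U_0:=\mho$ and $\alpha_0:=\beta_0:=I$. Its step $k\ge0$ solves the ALE
\begin{equation}
\label{ALE}
  A\gamma_k+\gamma_kA^\rT+U_k=0
\end{equation}
and, if $\gamma_k$ is nonsingular, sets
\begin{equation}
\label{rec}
  \alpha_{k+1}:=\gamma_k\beta_k,
  \qquad
  \beta_{k+1}:=\gamma_k^{-1}U_k\gamma_k^{-1},
  \qquad
  U_{k+1}:=\gamma_k\beta_k\gamma_k .
\end{equation}
In particular, $\gamma_0=\Theta$ by (\ref{PR}). The matrices $\alpha_k$, $\beta_k$, $U_k$ are nonsingular as long as they are defined. Both $\gamma_k$ and $\beta_{k+1}$ inherit symmetry or antisymmetry from $U_k$, while $U_{k+1}$ inherits it from $\beta_k$. Hence
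\begin{equation}
\label{sym}
  \beta_k^\rT=(-1)^k\beta_k,
  \qquad
  \gamma_k^\rT=-(-1)^k\gamma_k,
  \qquad
  \alpha_{k+1}^\rT=-\beta_k\gamma_k .
\end{equation}
The transfer functions of the cascade and its Hermitian weights are
$$
  G_{-1}:=I,
  \qquad
  G_k:=E\alpha_kG_{k-1},
  \qquad
  H_k:=(-2i\theta)^k\phi_k\beta_k,
  \qquad k\ge0 .
$$

\begin{thm}
\label{th:fac}
Let $N\le\infty$, and suppose $\gamma_k$ is nonsingular for all $k<N$. Then, for every finite $k$ with $0\le k\le N$,
\begin{equation}
\label{power}
  G_k^*\beta_kG_k=(-1)^kE^*\Psi^kE .
\end{equation}
Consequently,
\begin{equation}
\label{fac}
  \Delta_N=\sum_{k=0}^NSG_k^*H_kG_kS .
\end{equation}
\end{thm}

\begin{proof}
Put $\beta_{-1}:=-\mho^{-1}$ and $\Pi_k:=G_k^*\beta_kG_k$, and let $0\le k<N$. The ALE (\ref{ALE}) says that $U_k=E^{-1}\gamma_k+\gamma_k(E^*)^{-1}$. Substituting this into both outer expressions gives
\begin{equation}
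\label{swap}
  \gamma_kE^*\beta_{k+1}E\gamma_k=\gamma_kE^*+E\gamma_k=EU_kE^* .
\end{equation}
By (\ref{rec}) and (\ref{sym}), or directly if $k=0$, we also have $U_k=-\alpha_k\beta_{k-1}^{-1}\alpha_k^\rT$. As $E\alpha_k=G_kG_{k-1}^{-1}$, it follows that $EU_kE^*=-G_k\Pi_{k-1}^{-1}G_k^*$. Therefore
$$
  \Pi_{k+1}
  =-G_k^*\beta_k\,(\gamma_kE^*\beta_{k+1}E\gamma_k)\,\beta_kG_k
  =\Pi_k\Pi_{k-1}^{-1}\Pi_k .
$$
So the ratio $\Pi_{k-1}^{-1}\Pi_k$ is constant and equals $\Pi_{-1}^{-1}\Pi_0=-\mho E^*E$. Thus $\Pi_k=E^*E(-\mho E^*E)^k$, which is (\ref{power}). Multiplying by $(-2i\theta)^k\phi_k$ and summing gives (\ref{fac}).
\end{proof}

Cancelling the outer factors $E^*$, $E$ in (\ref{power}) gives \cite[Theorem 1]{VP}, and (\ref{fac}) with $N=\infty$ is \cite[Theorem 2]{VP}. The identity (\ref{power}) extends by continuity to singular antisymmetric $\mho$ for which $\gamma_0,\ldots,\gamma_{k-1}$ are nonsingular.

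\section{QEF rate in terms of classical Gaussian processes}
\label{sec:class}

Let $w$ be a $\mC^n$-valued process whose real and imaginary parts are independent two-sided standard Wiener processes, and let $\bM$ denote classical expectation. Consider the cascade
\begin{equation}
\label{SDE}
  \rd z_0=Az_0\rd t+S\rd w,
  \qquad
  \dot z_k=Az_k+\alpha_kz_{k-1},
  \quad k\ge1,
\end{equation}
and the random variable
$$
  Y_T:=\frac\theta2\sum_{k=0}^N\int_0^Tz_k^*H_kz_k\,\rd t .
$$
For the stationary solution of (\ref{SDE}), $\Re z_k$ and $\Im z_k$ are the processes $\xi_k$, $\eta_k$ of \cite{VP}, and $\sum_{k\ge0}z_k^*H_kz_k$ is their $Q_\theta$. We also use the periodic solution on $[0,T]$, defined by $z_k(0)=z_k(T)$ for all $k$. It exists and is unique because $I-\re^{TA}$ is invertible.

We recall the exponential moment of a Gaussian quadratic form. Let $K$ be a self-adjoint trace class operator on $L^2(\mR,\mC^n)$, with eigenvalues $\kappa_j$ and orthonormal eigenfunctions $e_j$. Its quadratic form in the white noise $\dot w$ is
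$$
  q(K):=\tfrac12\sum_j\kappa_j\Big|\int_\mR e_j^*\rd w\Big|^2 .
$$
This is linear in $K$, and $\bM|q(K)|\le\|K\|_1$. The variables $\frac12|\int e_j^*\rd w|^2$ are independent and exponentially distributed with mean one, so
\begin{equation}
\label{Gauss}
  \bM\re^{q(K)}=
  \begin{cases}
    1/\det(I-K)&\text{if all }\kappa_j<1,\\
    +\infty&\text{otherwise.}
  \end{cases}
\end{equation}

\begin{thm}
\label{th:class}
Let $N\le\infty$ be admissible, and suppose $\gamma_k$ is nonsingular for all $k<N$. Then
\begin{equation}
\label{class}
  \Ups_N=\lim_{T\to\infty}\frac1{2T}\ln\bM\re^{Y_T}
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $z$ is the periodic solution of (\ref{SDE}) on $[0,T]$;
\item[(b)] $z$ is the stationary solution and, with $|H_k|:=(H_k^2)^{1/2}$,
\begin{gather}
\label{abs}
  \sum_{k=0}^N\bM(z_k^*|H_k|z_k)<\infty,\\
\label{margin}
  \bM\re^{pY_T}<\infty
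  \quad\text{for some fixed $p>1$ and all large $T$.}
\end{gather}
\end{itemize}
Under (\ref{spec}), the value $N=\infty$ is admissible, and the left-hand side of (\ref{class}) is then the QEF rate $\Ups$.
\end{thm}

\begin{proof}
Let $T\ge1$, and let $g_k$ be the impulse response of $G_kS$. It vanishes for $t<0$ and decays exponentially. On $[0,T]$, the stationary and periodic solutions are $F_k\dot w$ and $F_k^\circ\dot w$, where the Hilbert--Schmidt operators $F_k,F_k^\circ:L^2(\mR,\mC^n)\to L^2([0,T],\mC^n)$ have the kernels
$$
  g_k(t-s),
  \qquad
  \mathbf{1}_{[0,T]}(s)\sum_{l\ge0}g_k(t-s+lT).
$$
Accordingly, $Y_T=q(K_T)$ or $Y_T=q(K_T^\circ)$, where
$$
  K_T:=\theta\sum_{k=0}^NF_k^*H_kF_k,
  \qquad
  K_T^\circ:=\theta\sum_{k=0}^N(F_k^\circ)^*H_kF_k^\circ .
$$
We check below that these series converge in trace norm.

(a) The operator $F_k^\circ$ is a convolution on a circle. It multiplies the harmonic of frequency $\lambda_j:=2\pi j/T$ by $G_k(i\lambda_j)S$. By (\ref{power}) and (\ref{term}), the $k$th term of $K_T^\circ$ has trace norm at most a constant times $T\phi_k\ell^k$. By (\ref{fac}), $K_T^\circ$ is block diagonal in the Fourier basis of $[0,T]$, with blocks $\theta\Delta_N(\lambda_j)$. Now (\ref{Gauss}) gives
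$$
  \frac1{2T}\ln\bM\re^{Y_T}
  =-\frac1{2T}\sum_{j\in\mathbb{Z}}\ln\det\big(I-\theta\Delta_N(\lambda_j)\big).
$$
This is a Riemann sum for $\Ups_N$. It converges because the integrand is continuous and $O(\lambda^{-2})$.

(b) For fixed $k$, exponential decay gives $\|F_k-F_k^\circ\|_2=O(1)$ in the Hilbert--Schmidt norm, while $\|F_k\|_2=O(\sqrt T)$. So the $k$th terms of $K_T$ and $K_T^\circ$ differ by $O(\sqrt T)$ in trace norm. Also,
$$
  \|F_k^*H_kF_k\|_1\le\Tr(F_k^*|H_k|F_k)=\tfrac T2\,\bM(z_k^*|H_k|z_k).
$$
By (\ref{abs}) and the bound in (a), dominated convergence in $k$ yields $\|K_T-K_T^\circ\|_1=o(T)$. By (\ref{Gauss}) and (\ref{margin}), $K_T\preccurlyeq p^{-1}I$ for large $T$, and $K_T^\circ$ has a uniform margin by admissibility. Hence (\ref{Lip}) reduces (b) to (a).

The last assertion is Lemma~\ref{lem}.
\end{proof}

Note that (\ref{margin}) with $p=1$ is necessary for (\ref{class}). For a fixed finite $N$, condition (\ref{abs}) is automatic, and (\ref{margin}) holds for small $\theta$ because $\|K_T\|\le\theta\sum_k\|H_k\|\sup_\lambda\|G_kS\|^2$. Section~\ref{sec:exp} shows that (\ref{margin}) cannot be omitted.

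\section{Computing the QEF rate from a Riccati equation}
\label{sec:ARE}

For finite $N$, put $\cH:=\operatorname{diag}(H_0,\ldots,H_N)$ and
$$
  \cA:=\begin{bmatrix}
    A\\
    \alpha_1&A\\
    &\ddots&\ddots\\
    &&\alpha_N&A
  \end{bmatrix},
  \qquad
  \cB:=\begin{bmatrix}S\\0\\\vdots\\0\end{bmatrix},
  \qquad
  f(s):=(sI-\cA)^{-1}\cB .
$$
The blocks of $f$ are $G_0S,\ldots,G_NS$, so (\ref{fac}) reads $\Delta_N=f^*\cH f$.

The frequency theorem \cite{Y} (see also \cite[Chapter 13]{ZDG}) states the following for any Hurwitz $\cA$, any $\cB$ and any Hermitian $\cH$. If $\theta f^*\cH f\prec I$ on the imaginary axis, then the ARE
\begin{equation}
\label{ARE}
  \cA^*a+a\cA+\theta\cH+a\cB\cB^*a=0
\end{equation}
has a unique Hermitian solution that is stabilising, meaning that $\cA+\cB\cB^*a$ is Hurwitz.

We also need a half-plane form of Jensen's formula. If $P_1$, $P_2$ are monic polynomials of equal degree whose zeros $\mu_j$, $\nu_j$ avoid the imaginary axis, then
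\begin{equation}
\label{Jensen}
  \lim_{r\to\infty}\frac1\pi\int_{-r}^r\ln\left|\frac{P_1(i\lambda)}{P_2(i\lambda)}\right|\rd\lambda
  =\sum_j|\Re\mu_j|-\sum_j|\Re\nu_j| .
\end{equation}
It suffices to check this in degree one. There the imaginary parts of the zeros do not affect the limit, and $\int_\mR\ln\frac{\lambda^2+x^2}{\lambda^2+y^2}\rd\lambda=2\pi(|x|-|y|)$.

\begin{thm}
\label{th:ARE}
Let $N<\infty$ be admissible, and suppose $\gamma_0,\ldots,\gamma_{N-1}$ are nonsingular. Then (\ref{ARE}) has a unique stabilising solution $a_N$, and $\Ups_N=\frac12\Tr(\cB^*a_N\cB)$. In particular, if (\ref{spec}) holds and all $\gamma_k$ are nonsingular, then $a_N$ exists for all large $N$, and
\begin{equation}
\label{main}
  \Ups=\tfrac12\Tr(\cB^*a_N\cB)+O\big(\ell^{N+1}/(N+2)!\big),
  \qquad N\to\infty .
\end{equation}
\end{thm}

\begin{proof}
The frequency theorem provides $a=a_N$, since $\theta f^*\cH f=\theta\Delta_N\prec I$. Write (\ref{ARE}) as
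$$
  \theta\cH=(i\lambda I-\cA)^*a+a(i\lambda I-\cA)-a\cB\cB^*a .
$$
Multiplying by $f^*$ and $f$ gives $I-\theta\Delta_N=(I-\cB^*af)^*(I-\cB^*af)$. Hence
$$
  \det(I-\theta\Delta_N)
  =\left|\frac{\det(i\lambda I-\cA-\cB\cB^*a)}{\det(i\lambda I-\cA)}\right|^2 .
$$
Both $\cA$ and $\cA+\cB\cB^*a$ are Hurwitz, so (\ref{Jensen}) yields
$$
  \Ups_N=\tfrac12\Re\big(\Tr(\cA+\cB\cB^*a)-\Tr\cA\big)=\tfrac12\Tr(\cB^*a\cB).
$$
Lemma~\ref{lem} now gives (\ref{main}).
\end{proof}

To recover the real form used in \cite{VP}, take $N=2r+1$ and replace each $n\times n$ block $x$ by $\left[\begin{smallmatrix}\Re x&-\Im x\\\Im x&\Re x\end{smallmatrix}\right]$. This map respects sums, products, adjoints and the Hurwitz property, and it doubles the trace of a Hermitian matrix. It sends $\cA$, $\cB$, $\cH$, $a_N$ to their matrices $\cA_r$, $\cB_r$, $H_{\theta,r}$, $a_{\theta,r}$. Thus (\ref{main}) contains their formula
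$$
  \Ups=\lim_{r\to\infty}\tfrac14\Tr(\cB_r\cB_r^\rT a_{\theta,r}).
$$

If eigenvalues are accepted in place of an ARE, the nonsingularity assumption on $\gamma_k$ can be avoided by a companion linearisation. Let the matrix $C$ of order $(N+1)n$ have first block row $[\theta\phi_0S^2\ \cdots\ \theta\phi_NS^2]$, blocks $2i\theta\mho$ on the subdiagonal, and zeros elsewhere. Let $\mu_j$ be the eigenvalues of
$$
  \mathcal{M}:=\begin{bmatrix}I_{N+1}\otimes A&C\\-I&-I_{N+1}\otimes A^\rT\end{bmatrix}.
$$
For admissible $N$, two Schur complements give
$$
  \frac{|\det(i\lambda I-\mathcal{M})|}{|\det(i\lambda I-A)|^{2N+2}}
  =\big|\det\big(I-C(I_{N+1}\otimes E^*E)\big)\big|
  =\det(I-\theta\Delta_N).
$$
Hence $\Ups_N=-\frac{N+1}2\Tr A-\frac14\sum_j|\Re\mu_j|$ by (\ref{Jensen}).

\section{A one-mode example with infinite stationary moments}
\label{sec:exp}

Take $n=m=2$, $\Theta=\bJ$, $R=0$ and $M=\bJ/\sqrt2$. This is a damped cavity with $A=-I$, $B=\sqrt2I$ and $\mho=2\bJ$. The left-hand side of (\ref{spec}) equals $\tanh(2\theta)$, so (\ref{spec}) holds for every $\theta>0$. Also, $\det D=\re^{-4\theta/(1+\lambda^2)}$, whence $\Ups=\theta$. The recursion (\ref{ALE}), (\ref{rec}) gives
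$$
  \gamma_k=2^{-k}\bJ^{k+1},
  \qquad
  \alpha_{k+1}=\bJ,
  \qquad
  \beta_k=(-2\bJ)^k .
$$
All $\gamma_k$ are nonsingular, so every hypothesis of \cite[Theorem 3]{VP} is met.

\begin{thm}
\label{th:counter}
For this OQHO, let $\theta>4\ln(4/3)$, and let $N$ be infinite or sufficiently large. Then the stationary solution of (\ref{SDE}) satisfies (\ref{abs}), but $\bM\re^{Y_T}=+\infty$ for all large $T$.
\end{thm}

\begin{proof}
Let $v$ be a unit vector with $\bJ v=iv$. Then
$$
  S=2vv^*,
  \qquad
  G_k(s)Sv=\frac{2i^k}{(1+s)^{k+1}}v,
  \qquad
  H_kv=(-4\theta)^k\phi_kv .
$$
The variances $\bM|z_k|^2$ are bounded in $k$, and $\|H_k\|=(4\theta)^k\phi_k$, which proves (\ref{abs}).

We test $K_T$ on the functions $u_\mu(t):=\re^{\mu(t-T)}\mathbf{1}_{t\le T}\,v$ with $\mu>0$. On $[0,T]$, they satisfy $F_ku_\mu=2i^k(1+\mu)^{-k-1}u_\mu$. Put $x:=4\theta/((1+\mu)(1+\nu))$. For $N=\infty$,
$$
  \langle u_\mu,(I-K_T)u_\nu\rangle
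  =\frac{1-(1-\re^{-(\mu+\nu)T})\,x\phi(-x)}{\mu+\nu}
  \longrightarrow\frac{\re^{-x}}{\mu+\nu},
  \qquad T\to\infty .
$$
For $\mu,\nu\in\{1,3\}$, these limits form the matrix
$$
  \begin{bmatrix}
    \re^{-\theta}/2&\re^{-\theta/2}/4\\
    \re^{-\theta/2}/4&\re^{-\theta/4}/6
  \end{bmatrix}.
$$
Its determinant $\re^{-\theta}(\re^{-\theta/4}/12-1/16)$ is negative. So $K_T$ has an eigenvalue greater than $1$ for all large $T$, and (\ref{Gauss}) applies. For finite $N$, the function $\re^{-x}$ is replaced by its Taylor polynomial of degree $N+1$, and the determinant remains negative when $N$ is large.
\end{proof}

The case $N=\infty$ contradicts \cite[Theorem 3]{VP}. Large finite $N$ are admissible by Lemma~\ref{lem}, so the example also contradicts the exponential moment identity in \cite[Theorem 4]{VP}. The Riccati formula (\ref{main}) and Theorem~\ref{th:class}(a) hold for this OQHO at every $\theta>0$.

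\section{Conclusion}
\label{sec:conc}

The cascade factorisation and the Riccati limit formula of \cite{VP} have been proved under their original assumptions, from a geometric progression and a ratio of characteristic polynomials. The Gaussian representation that connected them in \cite{VP} is not needed for this purpose, and it fails in the generality claimed there. It holds under the same assumptions with periodic boundary conditions, and for the stationary cascade under (\ref{abs}) and (\ref{margin}). We have not determined whether (\ref{abs}) always holds, nor the exact range of $\theta$ for which the stationary representation is valid.

\end{document}
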